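# On the Non-Gradient Nature and the Fixed Points of Contrastive Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive Divergence (CD) trains Boltzmann machines by following a cheap substitute for the likelihood gradient. Sutskever and Tieleman (2010) showed that this substitute is not a gradient, and that it nevertheless has a fixed point under $L_2$ regularization. Their first result rests on an omitted derivative calculation or on a numerical integral. Their second rests on Brouwer's theorem, to which it is equivalent.

We give short, complete proofs of both results. The first follows from the mean value theorem. The second follows, without Brouwer's theorem, from polynomial approximation and the fact that a real matrix of odd size has a real eigenvalue.

## 1 INTRODUCTION

Boltzmann machines are Markov random fields on binary vectors. Fitting one by maximum likelihood requires expectations under the model, which are usually too expensive to compute. CD (Hinton, 2002) replaces the model distribution by the outcome of a few Gibbs steps started at the data.

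This replacement raises two questions: whether the new update climbs an objective, and whether it vanishes anywhere. Sutskever and Tieleman (2010) answered both for the noiseless update. This paper simplifies their proofs:

- We show in a few lines that the CD$_1$ update is not a gradient, without differentiating the update. The argument extends to every binary Restricted Boltzmann Machine (RBM), every data distribution and every number of Gibbs steps.
- We deduce, without simulation, that some regularizer makes CD cycle.
- We prove their fixed point theorem (Theorem 1, there and here) for every bounded continuous update in every dimension. The proof uses no derivatives, integrals, retractions or triangulations.

## 2 RELATED WORK

For certain Markov chains, CD follows the gradient of a known objective (Hyvärinen, 2007), and Yuille (2004) gave sufficient conditions for its convergence. For binary RBMs, Tieleman (2007) first showed that no objective exists, by integrating the update numerically around a loop. Sutskever and Tieleman (2010) added a proof that compares two mixed partial derivatives. Yair and Michaeli (2021) later interpreted CD through an objective that changes at each step. We keep the example of Sutskever and Tieleman and change the argument.

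The fixed point theorem must be compared with proofs of Brouwer's theorem. The combinatorial proofs label a fine subdivision and count cells by induction on the dimension (Knaster et al., 1929; Takeuchi and Suzuki, 2011). The short analytic proofs smooth the map and construct a retraction. They then use the inverse function theorem and change of variables (Milnor, 1978; Rogers, 1980), or a cofactor identity and integration by parts (Lax, 1999).

Closest to our proof is the algebraic route. It shows that $n$ real forms of odd degree in $n+1$ variables have a nontrivial common real zero (Behrend, 1939), deduces the Borsuk–Ulam theorem with the help of polynomial approximation, and then deduces Brouwer's theorem. See Knebusch (1982), Arason and Pfister (1982), and the exposition of Sjogren (2017). The idea of combining approximation with odd degree belongs to that work.

Our contribution is a direct reduction to the special system in eq. 7, whose solvability takes two paragraphs of linear algebra. This removes both the general theorem on forms and the passage through Borsuk–Ulam. We have not seen this reduction elsewhere, although its ingredients are known. Dominating powers of the variables are used in continuation methods (Garcia and Zangwill, 1979). Monomial bases and multiplication operators are standard tools for polynomial systems (Cox et al., 2005). The kernel-and-image argument is adapted from Derksen (2003).

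## 3 PRELIMINARIES

This section fixes the notation for the model and the update.

### 3.1 RESTRICTED BOLTZMANN MACHINES

An RBM with parameters $\theta=(W,b_V,b_H)$ gives binary vectors $V$ and $H$ the probability

$$P(V,H)\propto\exp\left(V^\top WH+V^\top b_V+H^\top b_H\right)=\exp\left(\theta^\top T(V,H)\right), \tag{1}$$

where $T(V,H)=(VH^\top,V,H)$. Given one layer, the units of the other are independent. With $\sigma(t)=1/(1+e^{-t})$,

$$P(V_i=1\mid H)=\sigma\big((WH+b_V)_i\big),\qquad P(H_j=1\mid V)=\sigma\big((W^\top V+b_H)_j\big).$$

### 3.2 CONTRASTIVE DIVERGENCE

Let $D(V)$ be the data distribution and let $D(V,H)=D(V)P(H\mid V)$. A Gibbs step resamples $V$ given $H$, and then $H$ given $V$. Let $R$ be the distribution reached from $D$ after $k\ge1$ steps. The CD$_k$ update is

$$\Delta CD(\theta)=E_D[T]-E_R[T]. \tag{2}$$

A superscript on $\Delta$ selects one coordinate. Regularizing with a function $F$ changes the update to $\Delta CD+\nabla F$.

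## 4 NO FUNCTION HAS THE CD UPDATE AS ITS GRADIENT

We prove that *there is no differentiable $\Phi$ with $\Delta CD=-\nabla\Phi$*. The minus sign is only a convenience. The idea is that the update is bounded, so the values of $\Phi$ along two parallel lines cannot drift apart.

### 4.1 THE PROOF

Take $k=1$, one visible unit, one hidden unit, and the single training point $V=0$. Fix the hidden bias at zero, and write $w$ for the weight and $b$ for the visible bias. The first hidden sample is a fair coin, so

$$r(w,b):=R(V=1)=\frac{\sigma(b)+\sigma(b+w)}{2}.$$

If $\Phi$ exists, eq. 2 gives $\partial_b\Phi=r$ and $\partial_w\Phi=\sigma(w)\,r$. Put

$$G(w)=\Phi(w,1)-\Phi(w,0). \tag{3}$$

Since $0\le r\le1$, the mean value theorem gives $0\le G\le 1$. But $\sigma$ is increasing and $\sigma(0)=1/2$, so for every $w\ge0$,

$$G'(w)=\sigma(w)\big(r(w,1)-r(w,0)\big)\ \ge\ \frac{\sigma(1)-\sigma(0)}{4}\ >\ 0. \tag{4}$$

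Hence $G$ is unbounded, a contradiction. ∎

### 4.2 A STRONGER STATEMENT

The conclusion holds on the full parameter space of *every RBM with nonempty layers, for every $D$ and every $k\ge1$*.

Suppose first that $D_0:=D(V_1=0)>0$. Set all parameters to zero except $w=W_{11}$ and $b=(b_V)_1$. The pair $(V_1,H_1)$ then evolves on its own, and

$$\Delta^bCD=R(V_1=0)-D_0,\qquad \Delta^wCD=\sigma(w)\,\Delta^bCD.$$

As $w\to\infty$, the probability that a step takes $V_1$ from $1$ to $0$ tends to zero. The probability that it keeps $V_1$ at $0$ tends to $\sigma(-b)/2$. Therefore

$$\Delta^wCD\longrightarrow D_0\left((\sigma(-b)/2)^k-1\right).$$

The limits at $b=0$ and $b=1$ differ. So $G$ in eq. 3 satisfies $|G|\le1$ while $G'$ has a nonzero limit, which is impossible.

If $D_0=0$, relabel $V_1$ as $1-V_1$. This replaces $T$ by $MT$ plus a constant, for a fixed matrix $M$. The relabelled model with parameters $\theta$ is the original model with parameters $M^\top\theta$, and has the same Gibbs chain. Its update is thus $M\,\Delta CD(M^\top\theta)$, which would be the gradient of $-\Phi(M^\top\theta)$. This contradicts the case $D_0>0$. ∎

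### 4.3 A REGULARIZER THAT PREVENTS CONVERGENCE

Sutskever and Tieleman make CD cycle by spreading its circulation evenly around a circle and penalizing departures from the circle. Applying their idea on an annulus removes the need for simulation.

The planar field $X=\Delta CD$ of Section 4.1 is smooth and is not a gradient, so its curl is nonzero at some point $o$. Take polar coordinates $(\rho,\varphi)$ about $o$. Let $B(\rho,\varphi)$ be $\rho$ times the angular component of $X$, and let $\bar B(\rho)$ be its mean over $\varphi$. By Green's theorem, after choosing the orientation, $\bar B>0$ on a small annulus $N=\{\delta\le\rho\le3\delta\}$. Define

$$F(\rho,\varphi)=\int_0^\varphi\big(\bar B(\rho)-B(\rho,\psi)\big)\,d\psi-\kappa(\rho-2\delta)^2. \tag{5}$$

This function is $2\pi$-periodic in $\varphi$. Multiplying it by a smooth cutoff, equal to $1$ near $N$ and $0$ near $o$, makes it smooth on the plane.

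On $N$, the angular component of $Y=X+\nabla F$ is $\bar B/\rho$. For large $\kappa$, its radial component $Y_\rho$ is at least $1$ where $\delta\le\rho\le3\delta/2$, and at most $-1$ where $5\delta/2\le\rho\le3\delta$. A step with learning rate $\eta$ changes $\rho$ by $\eta Y_\rho+O(\eta^2)$ and $\varphi$ by $\eta\bar B/\rho^2+O(\eta^2)$, uniformly on $N$. So for every sufficiently small $\eta>0$, iterates that start in $N$ stay there and circle $o$ forever. ∎

## 5 REGULARIZED CD HAS A FIXED POINT

We turn to the positive result. In this section $W$ denotes the whole parameter vector and $n$ its length. Sutskever and Tieleman state the following theorem for $0<\lambda<1$.

**Theorem 1.** *Let $U:\mathbb R^n\to\mathbb R^n$ be bounded and continuous, and let $\lambda>0$. Then $U(W^*)-\lambda W^*=0$ for some $W^*\in\mathbb R^n$.*

Citing Brouwer's theorem here would leave all of the difficulty in the citation, because Theorem 1 implies it at once. Given a continuous map $f$ from a closed ball to itself, take $\lambda=1/2$ and $U=\frac12f\circ\pi$, where $\pi$ is the nearest-point projection onto the ball. Then $W^*=f(\pi(W^*))$ lies in the ball and is fixed by $f$.

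Besides basic algebra and the compactness of a cube, we use two textbook facts:

1. A continuous real function on a closed cube is a uniform limit of polynomials (Weierstrass).
2. A linear operator on a real vector space of odd dimension has a real eigenvalue, since its characteristic polynomial has odd degree.

The plan is to approximate the equation by a polynomial system $x_i=p_i(x)$ and add a high odd power $x_i^d$ on the left. This term forces a real solution to exist, and it is negligible at that solution.

### 5.1 THE PROOF

We first prove the algebraic statement.

**Lemma 2.** *Let $d$ be an odd positive integer. For $1\le i\le n$, let $f_i=x_i^d+q_i$, where $q_i\in S=\mathbb R[x_1,\dots,x_n]$ has total degree less than $d$. Then $f_1,\dots,f_n$ have a common zero in $\mathbb R^n$.*

*Proof.* For integers $0\le\alpha_i<d$ and $\beta_i\ge0$, consider the products

$$\prod_i x_i^{\alpha_i}f_i^{\beta_i}=\prod_i x_i^{\alpha_i+d\beta_i}+\text{terms of lower total degree}. \tag{6}$$

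By division with remainder, each monomial is the leading term of exactly one product. The products are thus unitriangular with respect to the monomials ordered by degree, and form a basis of $S$. Those with $\beta\ne0$ span the ideal $I=(f_1,\dots,f_n)$, since they lie in $I$ and $f_i$ times any basis element is one of them. Hence $S/I$ has dimension $d^n$, which is odd.

Among the quotient algebras of $S/I$ of odd dimension, let $A$ have the least dimension. Fix $i$. Multiplication by $x_i$ on $A$ has a real eigenvalue $z_i$. Let $K$ and $L$ be the kernel and image of multiplication by $x_i-z_i$. Both are ideals of $A$, and by rank–nullity

$$\dim A/K+\dim A/L=\dim A.$$

Since $K\neq0$, minimality makes $\dim A/K$ even. So $\dim A/L$ is odd, and minimality gives $L=0$. Thus $x_i=z_i$ in $A$, for each $i$. It follows that $f_j(z)=f_j(x)=0$ in $A$ for each $j$. As $A\ne0$, the real numbers $f_j(z)$ are all zero. ∎

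*Proof of Theorem 1.* Write $\|x\|=\max_i|x_i|$ and $Q=[-2,2]^n$. Choose $s>0$ so large that $g(x)=U(sx)/(\lambda s)$ satisfies $\|g(x)\|\le1/4$ everywhere. It suffices to solve $g(x)=x$ and take $W^*=sx$.

Let $0<\varepsilon\le1/4$, and choose a polynomial map $p$ with $\|p-g\|\le\varepsilon$ on $Q$. Take an odd $d>\max(1,\deg p)$ so large that $2^{-d}\le\varepsilon$ and $\|p(x)\|<\|x\|^d$ whenever $\|x\|\ge2$. This is possible because $\|p(x)\|\le C\|x\|^\ell$ for $\|x\|\ge1$, with $C$ and $\ell$ independent of $d$. Lemma 2 gives $z\in\mathbb R^n$ with

$$z_i^d+z_i=p_i(z),\qquad i=1,\dots,n. \tag{7}$$

Since $z_i^d$ and $z_i$ have the same sign,

$$\|z\|^d+\|z\|=\|p(z)\|. \tag{8}$$

By the choice of $d$, eq. 8 forces $z\in Q$. There $\|p\|\le1/2$, so eq. 8 gives $\|z\|\le1/2$. Therefore

$$\|z-g(z)\|\le\|z-p(z)\|+\varepsilon=\|z\|^d+\varepsilon\le2\varepsilon.$$

The continuous function $\|x-g(x)\|$ attains its minimum on $Q$. Since $\varepsilon$ was arbitrary, that minimum is zero. ∎

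### 5.2 APPLICATION TO BOLTZMANN MACHINES

Each coordinate of eq. 2 is a difference of two probabilities, so it lies in $[-1,1]$. Each probability is a finite sum of products of data probabilities and logistic functions, so it is continuous in the parameters. The same is true of the update $E_D[VV^\top]-E_R[VV^\top]$ of a fully visible Boltzmann machine, where $R$ comes from finitely many Gibbs sweeps. For both models, Theorem 1 therefore gives a fixed point of CD with any positive weight decay.

## 6 DISCUSSION AND CONCLUSIONS

The CD update is not a gradient because an objective would have a bounded difference that grows linearly. Its $L_2$-regularized version has a fixed point because an approximating polynomial system defines an algebra of odd dimension. Both arguments can be checked by hand in full. Neither decides whether CD with ordinary weight decay converges.
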